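# Visible quantum minimum description of density matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a quantum memory can be if a fixed decoder must turn it into $n$ copies of a density matrix that the encoder knows. This is the visible form of a compression task of Hayden, Maloney, Wang and Yang. For any fixed dimension and spectrum, and vanishing error, we determine the cost of describing the eigenbasis through its additive constant. When the positive eigenvalues are distinct, it lies below the blind cost by an explicit min-entropy. For a regular $k$-parameter family we prove the lower bound $\frac k2\log\frac n{2\pi}+\log\mathrm{Vol}$, with the volume taken in an explicit metric, and characterize the families that attain it. For commuting families this bound is Rissanen's parametric complexity. A quantum memory then attains it exactly when $k$ is even, and a classical memory never does. For odd $k$ the excess of a commuting family is a positive constant, depending only on $k$ and at most $3/2$ bits, whose exact value we leave open. The codes are built from triangular purifications, and the equality case rests on a rigidity theorem for coherent states.

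## 1 Introduction

The quantum minimum description length (QMDL) of Hayden, Maloney, Wang and Yang [1, 2] is the memory needed to store $n$ copies of a state with known spectrum and unknown eigenbasis. Their encoder is blind: it receives the copies and nothing else. A description, however, is usually written by someone who knows the object. We ask how much shorter it can then be.

Let $K$ be a fixed set of density matrices on $\mathbb C^d$. A *visible code* consists of a memory $M_n$, a decoding channel $\mathcal D_n$ independent of $\rho$, and an arbitrary memory state $\sigma_{n,\rho}$ for each $\rho\in K$. Its error is
$$
\delta_n=\sup_{\rho\in K}\tfrac12\|\mathcal D_n(\sigma_{n,\rho})-\rho^{\otimes n}\|_1 .
$$
There is no shared randomness or entanglement, and classical registers count as part of $M_n$. The cost is $|M_n|=\log\dim M_n$, with logarithms in base two. A cost $\ell_n$ is *achievable* if some sequence of codes has $\delta_n\to0$ and $|M_n|\le\ell_n+o(1)$.

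**Theorem 1 (Optimal visible memory cost).** *Let $K$ be the set of states with a fixed spectrum $x_1\ge\dots\ge x_d\ge0$. Define*
$$
V_n(x):=\sum_{(i,j):\,x_i>x_j}\log\frac{n\,(x_i-x_j)^2}{(j-i)\,x_i}.\tag{1}
$$
*The cost $V_n(x)$ is achievable. Every sequence of visible codes whose Haar-average error tends to zero satisfies $\liminf_n[\,|M_n|-V_n(x)]\ge0$.*

For rank $r$ and distinct positive eigenvalues, let $L_{d,r}(n,x)$ be the optimal blind cost found in [1]. Then
$$
V_n(x)=L_{d,r}(n,x)+\sum_{1\le i<j\le r}\log\Bigl(1-\frac{x_j}{x_i}\Bigr).\tag{2}
$$
Knowing the state therefore saves nothing for pure states, and saves a positive constant for the other spectra of this kind.

Theorem 1 is a case of a volume formula. Call a compact set $K$ a *regular family of dimension $k\ge1$* if the following two conditions hold.

- The square roots of its states lie in a smooth embedded $k$-dimensional submanifold $\mathcal N$ of the Hermitian matrices.
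- There is a subset $K^\circ\subset K$ of states of one rank whose square roots form a nonempty open subset of $\mathcal N$, and the square roots of $K\setminus K^\circ$ have measure zero in $\mathcal N$.

Nontrivial unitary orbits, the set of all diagonal states and the set of all states are regular families. On the tangent space $T_\rho$ of $K^\circ$, in an eigenbasis of $\rho$, put
$$
\gamma_\rho(A,B):=\sum_{i,j}\frac{\overline{A_{ij}}\,B_{ij}}{\max(x_i,x_j)},\tag{3}
$$
omitting terms with $x_i=x_j=0$. A *triangular structure* on a subspace of $T_\rho$ is a real-linear $\gamma_\rho$-isometry $J$ of that subspace such that $J^2=-1$ and
$$
(JA)_{ji}=\mathrm i\,A_{ji}\qquad\text{whenever }x_i>x_j .\tag{4}
$$

**Theorem 2 (Volume formula and parity).** *There are constants $\eta_k$, depending only on $k$, with*
$$
\eta_k=0\ \ (k\text{ even}),\qquad 0<\eta_k\le\eta_1\ \ (k\text{ odd}),\qquad \tfrac12\log\tfrac\pi2\le\eta_1\le\tfrac32,\tag{5}
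$$
*for which the following holds. Let $K$ be a regular family of dimension $k$, and set*
$$
S_n(K):=\frac k2\log\frac n{2\pi}+\log\mathrm{Vol}_\gamma(K^\circ).
$$

*(a) Every sequence of visible codes with $\delta_n\to0$ satisfies $\liminf_n[\,|M_n|-S_n(K)]\ge\eta_k$.*

*(b) The cost $S_n(K)$ is achievable if and only if every $T_\rho$, $\rho\in K^\circ$, has a triangular structure. It is never achievable with a classical memory.*

*(c) If the states of $K$ commute, then $S_n(K)+\eta_k$ is achievable, and hence optimal.*

*(d) If $K$ consists of all states on $\mathbb C^d$, $d\ge2$, then $S_n(K)$ is achievable exactly when $d$ is odd. For even $d$, the cost $S_n(K)+\eta_1$ is achievable.*

For commuting states $\gamma$ is the Fisher metric, and $S_n(K)$ is Rissanen's expression for the minimax regret of universal coding [6, 7]. Theorem 2 identifies this classical quantity, constant included, with the size of the smallest quantum program that samples from the model, provided the number of parameters is even. A die with three faces needs a memory of dimension $(1+o(1))n$. A biased coin needs between $0.32$ and $1.5$ bits more than Rissanen's value.

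The codes store, within a small cell of $K$, many copies of a purification of $\rho$. The purification varies like a triangular Cholesky factor, so that $k$ real parameters occupy only $k/2$ bosonic modes. The converse localizes an arbitrary code to the same cells and measures its output, producing a code for a Gaussian location family. At equality, the memory states of that code must converge to coherent states, which exist only in even real dimension.

We do not determine $\eta_k$ for odd $k$. Nor do we determine the optimal constant for noncommuting families that lack a triangular structure.

Section 2 discusses earlier work and the qubit case. Section 3 introduces the purifications and the constants $\eta_k$. Sections 4 and 5 prove achievability and the converse. Section 6 deduces Theorem 1 and compares it with universal coding. The results on Gaussian families are proved in Section 7.

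## 2 Background

### 2.1 Related work

The leading blind cost, $\frac12\log n$ per parameter, was established in [3, 4]. The protocol of [4] combines a classical cell label with truncated bosonic modes, and we borrow that architecture. The additive constant for distinct positive eigenvalues is the main result of [1], whose converse relies on the encoder being a channel. Hayashi and Tan [5] treated blind and visible codes for classical families with classical memory, and found the same leading term $\frac k2\log n$ for both. We know of no earlier determination of the visible constant for mixed states, or of the parity effect.

Visible compression of sequences of independently drawn mixed states is governed by optimal extensions and purifications [8, 9]; see [10] for recent work. The cost there is linear in the block length. Matsumoto [11] studied the local generation of a quantum family from a classical one. Our input is instead a *coherent* pure-state model in the sense of [12]. It is also known that quantum memory can shrink models of classical processes [13].

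Several ingredients are standard. The first inequality in Proposition 1 is a continuous form of the bound on positive semidefinite rank by a sum of row maxima [14]. The ancilla in Lemma 5 is Holevo's device for joint measurement [15]. The local limits are elementary cases of quantum local asymptotic normality [16, 17]. Our use of zero-free entire functions follows the proofs of Cramér's theorem and Hudson's theorem [18].

### 2.2 A qubit protocol

Take the spectrum $(p,q)$ with $p>q>0$. The blind protocol of [3] stores a state on $\mathrm{Sym}^N(\mathbb C^2)$, with $N\sim(p-q)n$, whose eigenvalues are proportional to $(q/p)^l$. Now apply Werner's cloner [19], from $N'$ to $N$ copies, to the leading eigenvector of $\rho$. The output has the same eigenvectors as the stored state. If $N'/N\to1-q/p$, its eigenvalues satisfy
$$
\frac{N'+1}{N+1}\,\frac{\binom{N-N'}{l}}{\binom Nl}\longrightarrow\Bigl(1-\frac qp\Bigr)\Bigl(\frac qp\Bigr)^l .
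$$
The cloning noise thus supplies the required mixedness, and a visible encoder need store only $N'\sim n(p-q)^2/p$ pure copies. This attains (1).

To imitate this with the generalized cloner of [1], one would want a highest weight $\mu$ with $\mu_i-\mu_j\sim nc_{ij}$, where $c_{ij}=(x_i-x_j)^2/x_i$. Once there are three distinct eigenvalues no such weight exists, because
$$
c_{13}-c_{12}-c_{23}=\frac{(x_1-x_2)(x_2^2-x_3^2)}{x_1x_2}>0 .
$$
We therefore give up covariance and work locally.

### 2.3 Elementary properties of visible codes

Visible codes are defined in the same way for any set of states or probability distributions. In the latter case the decoder is a POVM. Codes for several sets combine by direct sum, so dimensions add and the largest error is kept. Under tensor products, dimensions multiply and errors add. A further channel applied to the output does not increase the error.

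Comparing the canonical purifications gives
$$
\tfrac12\|\rho^{\otimes n}-\rho'^{\otimes n}\|_1\le\sqrt n\,\|\sqrt\rho-\sqrt{\rho'}\|_2 .\tag{6}
$$

**Lemma 1 (Truncation).** *Let $0<\varepsilon<1$ and let $0\le F\le I$ be trace class. There is a subspace of dimension at most $\operatorname{Tr}F/(1-\varepsilon)$ such that every state $\sigma$ with $\operatorname{Tr}\sigma F\ge1-\varepsilon^3$ is within trace distance $\varepsilon$ of a state on that subspace.*

*Proof.* Let $\Pi$ be the spectral projector of $F$ for $[1-\varepsilon,1]$. Its rank obeys the stated bound. Since $I-\Pi\le(I-F)/\varepsilon$, we have $\operatorname{Tr}\sigma\Pi\ge1-\varepsilon^2$. Projecting a purification of $\sigma$ and normalizing moves it by at most $\varepsilon$. ∎

Write $|z\rangle=e^{-|z|^2/2}\bigoplus_l z^{\otimes l}/\sqrt{l!}$ for the coherent state with amplitude $z\in\mathbb C^m$.

**Lemma 2 (Truncated coherent states).** *For $0<\varepsilon<1$ and every sufficiently large cube $B\subset\mathbb C^m$, the states $|z\rangle$, $z\in B$, have a visible code with error at most $\varepsilon$ and dimension at most $(1+\varepsilon)\operatorname{vol}(B)/\pi^m$.*

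*Proof.* Let $F=\pi^{-m}\int_{B^+}|w\rangle\langle w|\,dw\le I$, where $B^+$ is the $t$-neighbourhood of $B$. Then $\operatorname{Tr}F=\operatorname{vol}(B^+)/\pi^m$. Since $|\langle z|w\rangle|^2=e^{-|z-w|^2}$, we have $\langle z|F|z\rangle\ge1-(\varepsilon/3)^3$ on $B$ for a suitable $t=t(\varepsilon,m)$. Apply Lemma 1 with $\varepsilon/3$. ∎

## 3 Triangular purifications and Gaussian codes

### 3.1 Geometry of regular families

The square root is smooth on positive matrices of fixed rank, so $K^\circ$ is a smooth manifold. A tangent vector has the form $A=Y\sqrt\rho+\sqrt\rho\,Y$ with $Y$ tangent to $\mathcal N$. It is Hermitian and traceless, and both $A_{ij}$ and $Y_{ij}$ vanish when $x_i=x_j=0$. Hence $\|Y\|_2^2\le\gamma_\rho(A,A)\le4\|Y\|_2^2$, and the volume of $K^\circ$ is positive and finite. We also use (3) for complex combinations of tangent vectors. It is real on Hermitian pairs.

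Given a convergent sequence in $K^\circ$, we may pass to a subsequence with convergent eigenbases. Positive eigenvalues and strict inequalities between eigenvalues of the limit persist along the sequence. It follows that $\gamma$ is continuous, and that *the set of $\rho$ for which $T_\rho$ has a triangular structure is closed in $K^\circ$*.

Say that $K$ has *type $c$* if every $T_\rho$ is a $\gamma$-orthogonal sum $T_0\oplus T'$, where $T_0$ is a $c$-dimensional space of matrices commuting with $\rho$ and $T'$ has a triangular structure.

The tangent space of an orbit consists of the Hermitian matrices with $A_{ij}=0$ whenever $x_i=x_j$. On this space, (4) itself defines a triangular structure. On an even-dimensional space of matrices commuting with $\rho$, any orthogonal complex structure is triangular, since both sides of (4) vanish. Consequently:

- orbits have type $0$;
- commuting families have type $k$;
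- the set of all states, for which $k=d^2-1$, has type $0$ for odd $d$ and type $1$ for even $d$.

### 3.2 The decoder

We view a matrix $\Psi$ as a bipartite vector with marginal $\Psi\Psi^\dagger$. Let $W_\rho$ be the Hilbert–Schmidt space of matrices $z$ that vanish on $\ker\rho$ and satisfy $\operatorname{Tr}\sqrt\rho\,z=0$.

**Lemma 3 (Decoding coherent states).** *Let $\theta\mapsto\rho(\theta)$ be a chart of $K^\circ$, and write $\rho=\rho(\theta)$. There are channels $\Gamma_{n,\theta}$ on the Fock space of $W_\rho$ such that, whenever $z\sqrt\rho+\sqrt\rho\,z^\dagger=d\rho_\theta(u)$,*
$$
\bigl\|\Gamma_{n,\theta}(|z\rangle\langle z|)-\rho(\theta+u/\sqrt n)^{\otimes n}\bigr\|_1\longrightarrow0 .
$$
*The convergence is uniform for $\theta$ in a compact set and for bounded $z$ and $u$.*

*Proof.* Identify $\mathrm{Sym}^n(\mathbb C\sqrt\rho\oplus W_\rho)$ with the Fock states having at most $n$ quanta. The channel projects onto this subspace, returns a fixed state if the projection fails, and otherwise discards the $n$ purifying systems.

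Let $\Psi$ be the normalization of $\sqrt\rho+z/\sqrt n$. The component of $\Psi^{\otimes n}$ with $l$ quanta is
$$
\bigl(1+\|z\|_2^2/n\bigr)^{-n/2}\binom nl^{1/2}n^{-l/2}\,z^{\otimes l}.
$$
By the Poisson approximation to the binomial law, $\Psi^{\otimes n}\to|z\rangle$ uniformly for bounded $z$.

For large $n$, the marginal $\Psi\Psi^\dagger$ has the same rank as $\rho$ and differs from $\rho(\theta+u/\sqrt n)$ by $O(1/n)$. Their square roots therefore also differ by $O(1/n)$, and (6) completes the proof. ∎

A triangular structure selects an economical amplitude $z$. Let $\rho^{-1/2}$ denote the inverse square root on the support.

**Lemma 4 (Triangular lift).** *For a decomposition $T_\rho=T_0\oplus T'$ as above, define the real-linear map*
$$
z(A)=\tfrac12A\rho^{-1/2}\quad(A\in T_0),\qquad z(A)=\tfrac12(A-\mathrm iJA)\rho^{-1/2}\quad(A\in T').
$$
*It takes values in $W_\rho$ and has the following properties.*

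1. *$z(A)\sqrt\rho+\sqrt\rho\,z(A)^\dagger=A$. For $A\in T_0$, the same expression with $\mathrm iz(A)$ in place of $z(A)$ is zero.*
2. *On $T'$, we have $z(JA)=\mathrm iz(A)$ and $\|z(A)\|_2^2=\frac12\gamma(A,A)$.*
3. *On $T_0$, we have $\langle z(A),z(B)\rangle=\frac14\gamma(A,B)$. Moreover $z(T_0)\perp z(T')$.*

*Proof.* Write $\hat A=A$ on $T_0$ and $\hat A=A-\mathrm iJA$ on $T'$. By (4) and Hermiticity, $\hat A_{ji}\ne0$ only if $x_i\ge x_j$ and $x_i>0$. Therefore
$$
z(A)\sqrt\rho=\tfrac12\hat A,\qquad \langle z(A),z(B)\rangle=\frac14\sum_{i,j}\frac{\overline{\hat A_{ji}}\hat B_{ji}}{x_i}=\tfrac14\gamma(\hat A,\hat B).
$$
All the claims follow from these identities, since $\hat A$ is traceless, $J$ is an isometry with $J^2=-1$, and $T_0\perp T'$. ∎

### 3.3 The Gaussian constants

Let $G_h$ be the normal distribution on $\mathbb R^k$ with mean $h$ and identity covariance. Its peak density is $\nu_k:=(2\pi)^{-k/2}$. For a parallelepiped $P$, let $N(P,\varepsilon)$ be the least dimension of a visible code for $\{G_h:h\in P\}$ with error at most $\varepsilon$. Define
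$$
\kappa_k(\varepsilon):=\inf_P\frac{N(P,\varepsilon)}{\operatorname{vol}P},\qquad \eta_k:=\log\,\sup_{\varepsilon>0}\frac{\kappa_k(\varepsilon)}{\nu_k},\qquad\eta_0:=0 .
$$
Codes can be translated. By tiling, a code on $P$ therefore yields codes with the same ratio and error on arbitrarily large multiples of $P$.

**Theorem 3 (Gaussian constants).** *The constants $\eta_k$ satisfy (5).*

**Proposition 1 (Rigidity).** *Take visible codes for $\{G_h:h\in P_j\}$ with dimensions $m_j$, memory states $\sigma_{j,h}$ and errors tending to zero, where the inradius of $P_j$ tends to infinity. Then $\liminf_j m_j/\operatorname{vol}P_j\ge\nu_k$.*

*Suppose that $m_j/\operatorname{vol}P_j\to\nu_k$. After passing to a subsequence and translating the $P_j$ so that they contain growing balls about the origin, there are unit vectors $\psi_{j,h}$ and an orthogonal matrix $J$ with $J^2=-1$ such that, for all $h,y\in\mathbb R^k$,*
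$$
\|\sigma_{j,h}-\psi_{j,h}\psi_{j,h}^\dagger\|_1\to0,\qquad \langle\psi_{j,h},\psi_{j,y}\rangle\to\exp\Bigl(-\tfrac14|h-y|^2+\tfrac{\mathrm i}2\,Jh\cdot y\Bigr).\tag{7}
$$
*In particular, $k$ is even.*

Both results are proved in Section 7, independently of Sections 4–6.

We record one calculation. Suppose vectors $\psi_h$ span a Hilbert space $\mathcal K$ and have the limiting inner products in (7), for some real antisymmetric $J$. This kernel is smooth, so the derivative $\phi_v$ of $\psi_h$ at $h=0$ in the direction $v$ exists in norm. Differentiating gives
$$
\|\phi_v\|^2=\tfrac12|v|^2,\qquad\langle\psi_y,\phi_v\rangle=\tfrac12e^{-|y|^2/4}\,(y\cdot v+\mathrm i\,Jy\cdot v).\tag{8}
$$
If $J^2=-1$, it follows that $\phi_{Jv}=\mathrm i\phi_v$.

## 4 Achievability

A *coordinate cube* is the image of a compact cube under a chart of $K^\circ$. Finitely many disjoint coordinate cubes cover all but an arbitrarily small part of the volume. Given such cubes and $R>0$, we divide each into congruent *cells* with coordinate side between $R/\sqrt n$ and $2R/\sqrt n$.

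In a cell with centre $\theta$, we assign to the state $\rho(\theta+u/\sqrt n)$ the *local parameter* $d\rho_\theta(u)$, written in a $\gamma$-orthonormal basis. The local parameters fill a parallelepiped in $\mathbb R^k$. By continuity of $\gamma$, the volumes of these parallelepipeds sum to $n^{k/2}(1+o(1))$ times the $\gamma$-volume of the cubes.

> **Visible compression scheme.**
>
> *Encoding.* Store the label of a small block of local parameters containing that of $\rho$. Store the $T'$ component as a truncated coherent state. Store the $T_0$ component, if there is one, in a Gaussian code.
>
> *Decoding.* Read the label. Sample from the Gaussian code and write the sample into squeezed modes. Apply $\Gamma_{n,\theta}$ to all the modes.

**Theorem 4 (Achievability).** *If a regular family $K$ has type $c$, then $S_n(K)+\eta_c$ is achievable.*

*Proof.* Fix $0<\varepsilon<1$ and write $k=c+2m$. At each cell centre choose an orthonormal basis adapted to $T_0\oplus T'$ and to $J$. Local parameters then take the form $(h,h')\in\mathbb R^c\times\mathbb C^m$. By Lemma 4, their lift is the amplitude $(h/2,\,h'/\sqrt2)$ in $c+m$ orthonormal modes. Also by Lemma 4, $\Gamma_{n,\theta}$ decodes the amplitude $((h+\mathrm it)/2,\,h'/\sqrt2)$ to the same limit for every $t\in\mathbb R^c$. All other modes are left in the vacuum.

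*One block.* Choose a parallelepiped $B_0\subset\mathbb R^c$ with $N(B_0,\varepsilon)\le(1+\varepsilon)2^{\eta_c}\nu_c\operatorname{vol}B_0$. Choose a cube $B'\subset\mathbb C^m$ so large that Lemma 2 applies to $B'/\sqrt2$. Put $B=B_0\times B'$, omitting a factor if $c=0$ or $m=0$. On any translate of $B$, the product code prepares a sample of $G_h$ together with $|h'/\sqrt2\rangle$. Its error is at most $2\varepsilon$ and its dimension is at most
$$
(1+\varepsilon)^2\,2^{\eta_c}\nu_k\operatorname{vol}B .\tag{9}
$$

If $c>0$, put $s=\varepsilon/\sqrt c$, and normalize quadratures to have vacuum variance one. Given the sample $y$, prepare in the first $c$ modes the squeezed state with quadrature means $(y,0)$ and variances $(s^2,s^{-2})$. Its average over $y\sim G_h$ is the Gaussian state with means $(h,0)$ and variances $(1+s^2,s^{-2})$. This is also the mixture of the coherent states
$$
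|(h+\xi+\mathrm it)/2\rangle,\qquad \xi\sim N(0,s^2I),\quad t\sim N(0,(s^{-2}-1)I).
$$
Deleting $\xi$ changes the mixture by at most $\mathbb E|\xi|/2\le\varepsilon$ in trace distance. Lemma 3 and dominated convergence in $t$ now show that $\Gamma_{n,\theta}$ produces the required $n$ copies with total error at most $3\varepsilon+o(1)$. This holds uniformly over cell centres and bounded local parameters.

*The cells.* Choose the coordinate cubes so that the square roots of the uncovered states lie in a compact subset of $\mathcal N$ of measure at most $\varepsilon^{k+1}$. On these cubes the maps $d\rho_\theta$ and their inverses are uniformly bounded. For large $R$, the parallelepiped $P$ of each cell is therefore covered by at most $(1+\varepsilon)\operatorname{vol}P/\operatorname{vol}B$ translates of $B$. By (9), the direct sum over all blocks has dimension at most
$$
(1+\varepsilon)^3\,2^{S_n(K)+\eta_c}(1+o(1)).
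$$

*The remainder.* Among the square roots of the uncovered states, take a maximal $(\varepsilon/\sqrt n)$-separated set. The balls of half that radius are disjoint and lie in a shrinking neighbourhood of the compact set above. For large $n$ there are thus $O(\varepsilon n^{k/2})$ points, with a constant independent of $\varepsilon$. Give each point one memory dimension, on which the decoder prepares $n$ copies of the corresponding state. By (6), the error is at most $\varepsilon$.

For all large $n$ we obtain error at most $4\varepsilon$ and dimension at most $(1+O(\varepsilon))2^{S_n(K)+\eta_c}$. Let $\varepsilon\to0$ slowly with $n$. ∎

## 5 Converse

A *local sequence at $\rho\in K^\circ$* is a collection of states, indexed by $h\in\mathbb R^k$ and by $n$ in an infinite set, with
$$
\rho_{n,0}\to\rho,\qquad\rho_{n,h}=\rho_{n,0}+n^{-1/2}\bigl(A_h+o(1)\bigr)
$$
locally uniformly in $h$. Here $h\mapsto A_h$ is an isometry onto $(T_\rho,\gamma)$. Any sequence of cells, for fixed cubes and $R$, has a subsequence whose centres and bases converge, and this defines a local sequence.

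Define $X_h$ by $(X_h)_{ij}=(A_h)_{ij}/\max(x_i,x_j)$, with value zero when $x_i=x_j=0$. Then $\operatorname{Tr}\rho X_h=0$ and $\operatorname{Tr}A_hX_y=h\cdot y$. Extend $A$ and $X$ complex-linearly. For $v\in\mathbb C^k$,
$$
\operatorname{Tr}\rho X_v^\dagger X_v=\sum_{i,j}\frac{x_i\,|(A_v)_{ji}|^2}{\max(x_i,x_j)^2}\le\gamma(A_v,A_v)=|v|^2 .\tag{10}
$$
Equality holds exactly when $(A_v)_{ji}=0$ whenever $x_i<x_j$.

For Hermitian $W$ with $\operatorname{Tr}\rho W=0$, let $W^{(n)}$ be $n^{-1/2}$ times the sum of $W-\operatorname{Tr}\rho_{n,0}W$ over the $n$ copies. Locally uniformly in $h$,
$$
\operatorname{Tr}\rho_{n,h}^{\otimes n}\,e^{\mathrm iW_1^{(n)}}\cdots e^{\mathrm iW_p^{(n)}}\to\exp\Bigl(\mathrm i\sum_a\operatorname{Tr}A_hW_a-\frac12\sum_a\operatorname{Tr}\rho W_a^2-\sum_{a<b}\operatorname{Tr}\rho W_aW_b\Bigr).\tag{11}
$$
Indeed, the left side is the $n$th power of a one-copy expectation, and expanding that expectation to order $1/n$ gives the exponent. The same formula holds if each copy is given an ancilla in a fixed state.

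**Lemma 5 (Gaussian measurement).** *For every local sequence and $\varepsilon>0$, there are measurements on $\rho_{n,h}^{\otimes n}$ whose outcome law is within total variation $\varepsilon$ of $G_h$ for large $n$, uniformly for bounded $h$.*

*Proof.* Let $X_1,\dots,X_k$ correspond to the standard basis. By (10), the matrix $\delta_{ab}-\operatorname{Tr}\rho X_aX_b$ is positive semidefinite. Write it as $\langle w_a|w_b\rangle$, with all $w_a$ orthogonal to an ancilla state $|0\rangle$. The observables
$$
Y_a=X_a\otimes I+I\otimes\bigl(|w_a\rangle\langle0|+|0\rangle\langle w_a|\bigr)
$$
satisfy $\operatorname{Tr}(\rho\otimes|0\rangle\langle0|)Y_aY_b=\delta_{ab}$. By (11), ordered products of exponentials of the $Y_a^{(n)}$ have the same limiting expectations as for commuting variables with law $G_h$.

Let $f^2$ be the density of $N(0,s^2)$, and use the Kraus operators
$$
f(y_k-Y_k^{(n)})\cdots f(y_1-Y_1^{(n)}),\qquad y\in\mathbb R^k .
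$$
Write each $f$ as a Fourier integral. By dominated convergence, along any sequence $h_n\to h$ the outcome density converges pointwise to that of $N(h,(1+s^2)I)$. Scheffé's lemma gives convergence in total variation. Take $s$ small. ∎

**Theorem 5 (Converse).** *Let $K$ be regular and let $\delta_n\to0$. Then $\liminf_n[\,|M_n|-S_n(K)]\ge\eta_k$. If this lower limit is zero, then every $T_\rho$ has a triangular structure, and the memories are not all classical.*

*Proof.* *Step 1: localization.* Fix $0<\varepsilon<1/4$. Choose disjoint coordinate cubes carrying at least a fraction $1-\varepsilon$ of the volume. The *core* of a cell is its concentric copy scaled by $1-\varepsilon$. For large $n$, distinct cores are separated in Hilbert–Schmidt norm by a fixed multiple of $\varepsilon R/\sqrt n$.

Linear-inversion tomography has mean squared error $O(1/n)$, uniformly over states. Choose $R$ large and assign the estimate to the nearest core. By Chebyshev's inequality, a state in a core is then assigned correctly with probability at least $1-\varepsilon^3/2$.

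Pull this measurement back through $\mathcal D_n$ to a POVM $\{F_C\}$ on $M_n$. For large $n$, we have $\operatorname{Tr}\sigma_{n,\rho}F_C\ge1-\varepsilon^3$ whenever $\rho\in C$. Lemma 1 gives a code for each core, with error at most $\varepsilon+\delta_n$ and dimension $m_C$, where
$$
\sum_Cm_C\le\frac{\dim M_n}{1-\varepsilon}.\tag{12}
$$

Let $P_C$ be the parallelepiped of local parameters of $C$. For all large $n$, each core code can be followed by a measurement to give a code for $\{G_h:h\in P_C\}$ with error at most $3\varepsilon$. Otherwise a sequence of counterexamples would contain a local sequence, contradicting Lemma 5. Hence
$$
m_C\ge\kappa_k(3\varepsilon)\operatorname{vol}P_C .\tag{13}
$$
Summing over cores and using (12),
$$
\dim M_n\ge(1-\varepsilon)^{k+2}\kappa_k(3\varepsilon)\,n^{k/2}\,\mathrm{Vol}_\gamma(K^\circ)\,(1-o(1)).
$$
Letting $\varepsilon\to0$ proves the lower bound.

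*Step 2: a nearly optimal core.* Suppose that $|M_n|=S_n(K)+o(1)$ along a subsequence. Then $\eta_k=0$, so $\kappa_k(3\varepsilon)\to\nu_k$ as $\varepsilon\to0$. Fix any coordinate cube $Q$ and always include it among the chosen cubes.

By (12), the volume-weighted mean of the ratios $m_C/\operatorname{vol}P_C$ is at most $\nu_k(1+O(\varepsilon)+o(1))$. By (13), each ratio is at least $\kappa_k(3\varepsilon)$. The cores in $Q$ carry a fraction of the volume that is bounded below independently of $\varepsilon$. We may therefore choose $\varepsilon_j\to0$, then $R_j\to\infty$, then $n_j\to\infty$ with $R_j/\sqrt{n_j}\to0$, and cores $C_j\subset Q$ whose ratios tend to $\nu_k$.

Apply Proposition 1 to the resulting Gaussian codes, and recentre the local parameters at the origins it selects. Since the cells shrink, a subsequence gives a local sequence $\rho_{n_j,h}$ at some $\rho\in Q$. We obtain vectors $\psi_{j,h}$ satisfying (7) and
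$$
\bigl\|\mathcal D_{n_j}(\psi_{j,h}\psi_{j,h}^\dagger)-\rho_{n_j,h}^{\otimes n_j}\bigr\|_1\to0 .\tag{14}
$$

If the memory is classical, we may precede the decoder by dephasing. The operators $F_C$ and the truncated memory states are then diagonal. Asymptotically pure diagonal states have limiting overlaps $0$ or $1$, which contradicts (7).

*Step 3: the complex structure is triangular.* Let $J$ be given by (7), and let $\psi_h\in\mathcal K$ be vectors with the limiting inner products. Fix $y\in\mathbb R^k\setminus\{0\}$ and $t>0$. Put $v=y-\mathrm iJy$ and
$$
O_j=\frac{e^{\mathrm itX_y^{(n_j)}}-I}{\mathrm it}+\mathrm i\,\frac{e^{\mathrm itX_{Jy}^{(n_j)}}-I}{\mathrm it}.
$$
The operators $\widetilde O_j=\mathcal D_{n_j}^\dagger(O_j)$ have norm at most $4/t$. Limits along a free ultrafilter therefore define a bounded operator $O$ on $\mathcal K$ by
$$
\langle\psi_h,O\psi_{h'}\rangle=\lim_j\langle\psi_{j,h},\widetilde O_j\psi_{j,h'}\rangle .
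$$
The Kadison–Schwarz inequality gives $\widetilde O_j\widetilde O_j^\dagger\le\mathcal D_{n_j}^\dagger(O_jO_j^\dagger)$. Together with Cauchy–Schwarz and (14), this yields
$$
|\langle\psi_0,O\phi\rangle|^2\le\beta_t\|\phi\|^2\quad(\phi\in\mathcal K),\qquad\beta_t:=\lim_j\operatorname{Tr}\rho_{n_j,0}^{\otimes n_j}O_jO_j^\dagger .\tag{15}
$$

Set $\Phi(h)=\langle\psi_h,O\psi_h\rangle$. Since $\phi_{Jy}=\mathrm i\phi_y$,
$$
(\partial_y-\mathrm i\partial_{Jy})\Phi(0)=2\langle\psi_0,O\phi_y\rangle .
$$
By (14), $\Phi(h)=\lim_j\operatorname{Tr}\rho_{n_j,h}^{\otimes n_j}O_j$. Evaluating this limit with (11) gives
$$
(\partial_y-\mathrm i\partial_{Jy})\Phi(0)=|y|^2\Bigl(e^{-t^2\operatorname{Tr}\rho X_y^2/2}+e^{-t^2\operatorname{Tr}\rho X_{Jy}^2/2}\Bigr).
$$
Formula (11) also gives $\beta_t\to\operatorname{Tr}\rho X_v^\dagger X_v$ as $t\to0$. Take $\phi=\phi_y$ in (15), use (8), and let $t\to0$:
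$$
|y|^4\le\tfrac12|y|^2\operatorname{Tr}\rho X_v^\dagger X_v .
$$
Since $|v|^2=2|y|^2$, equality holds in (10). Thus $(A_y-\mathrm iA_{Jy})_{ji}=0$ whenever $x_i<x_j$. Taking complex conjugates gives (4) for the map $A_y\mapsto A_{Jy}$.

Every coordinate cube therefore contains a point with a triangular structure. The set of such points is closed by Section 3.1, so it is all of $K^\circ$. ∎

*Proof of Theorem 2.* Theorem 3 gives (5). Theorem 5 gives (a) and the impossibility statements in (b) and (d). The achievability statements follow from Theorem 4 and the types listed in Section 3.1. ∎

## 6 Unitary orbits and universal coding

*Proof of Theorem 1.* The maximally mixed state needs no memory, so assume the orbit is nontrivial. It has type $0$ and dimension $k=2m$, where $m$ is the number of pairs with $x_i>x_j$.

A tangent vector is $[H,\rho]$, with $H$ anti-Hermitian and $H_{ij}=0$ when $x_i=x_j$. Its squared length is
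$$
\sum_{x_i>x_j}\frac{(x_i-x_j)^2}{x_i}\;2|H_{ij}|^2 .
$$
The Hilbert–Schmidt volume of $\mathrm U(d)$ is $(2\pi)^{d(d+1)/2}/\prod_{i<j}(j-i)$ [20]. Dividing by the volume of the stabilizer, we find that the orbit has volume $\prod_{x_i>x_j}2\pi/(j-i)$ in the metric $\|H\|_2^2$. Rescaling each complex coordinate gives
$$
\mathrm{Vol}_\gamma(K)=\prod_{x_i>x_j}\frac{2\pi(x_i-x_j)^2}{(j-i)\,x_i}.\tag{16}
$$
Hence $S_n(K)=V_n(x)$, and Theorem 2 proves the claim for worst-case error.

Now suppose only that the Haar-average error vanishes. By (6), the function
$$
e_n(\rho)=\min_\sigma\tfrac12\|\mathcal D_n(\sigma)-\rho^{\otimes n}\|_1
$$
is $\sqrt n$-Lipschitz in $\sqrt\rho$. Its Haar mean tends to zero. Take a maximal $(\varepsilon/\sqrt n)$-separated subset of $\{e_n>2\varepsilon\}$ in the square-root distance. The balls of half that radius are disjoint, and $e_n>\varepsilon$ on them. By Markov's inequality there are $o(n^{k/2})$ such points.

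Adding one memory dimension for each point gives a code with worst-case error at most $2\varepsilon$. Let $\varepsilon\to0$ slowly. The added dimension is $o(2^{V_n(x)})$, so the worst-case converse applies. ∎

For the set of all states, $\gamma$ splits into the orbit metric and the Fisher metric of the spectrum. Its volume is the integral of (16) over ordered spectra against $\prod_ix_i^{-1/2}\,dx_1\cdots dx_{d-1}$. For a qubit this equals $2\pi(4-\pi)$. The Fisher volume of the probability simplex is $\pi^{d/2}/\Gamma(d/2)$. We obtain the following costs, up to $o(1)$.

| Family | Visible cost |
|---|---|
| Qubits with spectrum $(p,q)$, $p>q$ | $\log n+\log\frac{(p-q)^2}{p}$ |
| Distributions on two letters | $\frac12\log\frac{\pi n}2+\eta_1$ |
| Distributions on three letters | $\log n$ |
| All qubit states | $\frac32\log n+\log\frac{4-\pi}{\sqrt{2\pi}}$, plus an excess between $\eta_3$ and $\eta_1$ |

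It is shown in [1] that the minimax *average* redundancy of universal lossless coding differs from the blind cost by the limiting entropy of a Schur block. The visible cost equals the minimax *pointwise* regret, with no correction. Write $D_{\max}(\rho\|\sigma)=\log\inf\{t:\rho\le t\sigma\}$.

**Proposition 2 (Minimax regret).** *Let $K$ be an orbit whose positive eigenvalues are distinct. Then*
$$
\min_{\sigma}\max_{\rho\in K}D_{\max}(\rho^{\otimes n}\|\sigma)=V_n(x)+o(1).
$$

*Proof.* The left side is the logarithm of the least trace of an operator dominating every $\rho^{\otimes n}$. Averaging over unitaries and permutations makes this operator scalar on each Schur block. In the notation $\rho^{\otimes n}\simeq\bigoplus_\lambda q_\lambda\,\rho_\lambda\otimes\tau_\lambda$ of [1], the least trace is therefore $\sum_\lambda q_\lambda d_\lambda\|\rho_\lambda\|_\infty$, where $d_\lambda$ is the dimension of the unitary irrep.

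We use three facts from [1] (Lemmas 1 and 2, and the proof of Lemma 4). Uniformly over diagrams with at most $r$ rows and $\max_i|\lambda_i-nx_i|\le\sqrt{n/2}\log n$,
$$
\log d_\lambda=L_{d,r}(n,x)+o(1),\qquad\|\rho_\lambda\|_\infty\to\prod_{i<j\le r}\Bigl(1-\frac{x_j}{x_i}\Bigr).
$$
The other diagrams have superpolynomially small total probability. Since $d_\lambda$ is polynomially bounded, the claim follows from (2). ∎

In particular, the saving in (2) is the limiting min-entropy of a typical Schur block.

## 7 Codes for the Gaussian location family

### 7.1 Proof of Proposition 1

*Stage 1: the density bound.* Let $E_j$ be the decoding POVM and $\varepsilon_j$ its error. Choose balls about the origin with volumes $v_j\to0$ and $\varepsilon_j/v_j\to0$. Let $E_{j,y}$ be $v_j^{-1}$ times the value of $E_j$ on the translate of this ball centred at $y$. Then $\int E_{j,y}\,dy=I$. For some $b_j\to0$,
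$$
\bigl|\operatorname{Tr}\sigma_{j,h}E_{j,y}-\nu_ke^{-|h-y|^2/2}\bigr|\le b_j\qquad(h\in P_j,\ y\in\mathbb R^k).\tag{17}
$$
Taking $h=y$ gives $\operatorname{Tr}E_{j,y}\ge\nu_k-b_j$ on $P_j$. Integrating gives $m_j\ge(\nu_k-b_j)\operatorname{vol}P_j$, which is the first claim.

*Stage 2: equality forces pure states.* Assume $m_j/\operatorname{vol}P_j\to\nu_k$. The nonnegative function $\operatorname{Tr}E_{j,y}-\nu_k+b_j$ then has mean $o(1)$ on $P_j$. Take a grid whose side tends to infinity sufficiently slowly. Its cubes inside $P_j$ fill a fraction $1-o(1)$ of the volume, and on one of them the integral of this function is $o(1)$. Translate that cube's centre to the origin. Along a subsequence, $\operatorname{Tr}E_{j,y}\to\nu_k$ for every $y$ in a set $\Omega\subset\mathbb R^k$ of full measure.

Let $\psi_{j,h}$ be a leading eigenvector of $\sigma_{j,h}$. For $y\in\Omega$, (17) shows that the Hilbert–Schmidt inner product of the states $\sigma_{j,y}$ and $E_{j,y}/\operatorname{Tr}E_{j,y}$ tends to one. Both therefore approach $\psi_{j,y}\psi_{j,y}^\dagger$ in trace norm. By (17) again, for every $h$,
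$$
\langle\psi_{j,y},\sigma_{j,h}\psi_{j,y}\rangle\to e^{-|h-y|^2/2}\qquad(y\in\Omega).
$$
Since $\Omega$ is dense, the largest eigenvalue of $\sigma_{j,h}$ tends to one for every $h$. This proves the first part of (7). It also gives $|\langle\psi_{j,h},\psi_{j,y}\rangle|^2\to e^{-|h-y|^2/2}$ for $y\in\Omega$. The triangle inequality for trace distance extends this limit to all $y$.

Fix phases by $\langle\psi_{j,0},\psi_{j,h}\rangle\ge0$. These overlaps have positive limits, so $\limsup_j\|\psi_{j,h}-\psi_{j,y}\|\to0$ as $y\to h$. A diagonal subsequence over a countable dense set therefore makes all inner products converge. The limits are the inner products of a continuous family of unit vectors $\psi_h$, spanning a Hilbert space $\mathcal K$, with
$$
|\langle\psi_h,\psi_y\rangle|^2=e^{-|h-y|^2/2},\qquad\langle\psi_0,\psi_h\rangle>0 .\tag{18}
$$

Let $\phi$ be a finite combination of the $\psi_h$, and $\phi_j$ the same combination of the $\psi_{j,h}$. Fatou's lemma gives
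$$
\nu_k\int|\langle\psi_y,\phi\rangle|^2dy\le\liminf_j\int\langle\phi_j,E_{j,y}\phi_j\rangle\,dy=\|\phi\|^2 .
$$
Thus $\nu_k\int\psi_y\psi_y^\dagger\,dy\le I$. By (18), this operator has expectation one in every $\psi_h$, so it fixes every $\psi_h$. Hence
$$
\nu_k\int\psi_y\psi_y^\dagger\,dy=I\quad\text{on }\mathcal K .\tag{19}
$$

*Stage 3: the phases are bilinear.* By (18), the projectors $\Pi_h=\psi_h\psi_h^\dagger$ have the same Hilbert–Schmidt inner products as the Fock vectors
$$
e(h)=e^{-h\cdot h/2}\bigoplus_l\frac{h^{\otimes l}}{\sqrt{l!}} .
$$
The same formula, with the bilinear dot product, defines an entire function on $\mathbb C^k$ with $\|e(\zeta)\|=e^{|\operatorname{Im}\zeta|^2}$. By the identity theorem, its values lie in the closed span of its values on $\mathbb R^k$. Hence $\Pi_h$ extends to an entire function $\Pi_\zeta$ with $\|\Pi_\zeta\|_2=e^{|\operatorname{Im}\zeta|^2}$.

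The entire function $\Delta(\zeta,\zeta')=\operatorname{Tr}\Pi_0\Pi_\zeta\Pi_{\zeta'}$ therefore satisfies $|\Delta|\le e^{|\zeta|^2+|\zeta'|^2}$. For real arguments, (18) gives
$$
\Delta(h,y)\,\Delta(y,h)=\exp\Bigl(-\tfrac12\bigl[h\cdot h+y\cdot y+(h-y)\cdot(h-y)\bigr]\Bigr).
$$
This identity persists for complex arguments, so $\Delta$ has no zeros. Write $\Delta=e^p$ with $p(0,0)=0$. The growth bound and the Borel–Carathéodory inequality show that $p$ is a polynomial of degree at most two.

For real arguments, $\operatorname{Im}p(h,y)$ is the phase of $\langle\psi_h,\psi_y\rangle$. By (18) and continuity, it vanishes when $h=0$, when $y=0$ and when $h=y$. It is therefore an antisymmetric bilinear form, say $\frac12Jh\cdot y$. This proves the second part of (7), with $J$ antisymmetric.

*Stage 4: the form is a complex structure.* Apply (19) to the derivative $\phi_v$ and use (8):
$$
\tfrac12|v|^2=\frac{\nu_k}4\int e^{-|y|^2/2}\bigl[(y\cdot v)^2+(Jy\cdot v)^2\bigr]dy=\tfrac14\bigl(|v|^2+|Jv|^2\bigr).
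$$
Thus $J$ is orthogonal as well as antisymmetric, and $J^2=-1$. ∎

### 7.2 An exact code on the line

One Gaussian parameter cannot be stored at density $\nu_1$. It can nevertheless be stored without error at a finite density. The construction is a Gabor expansion [21] of the Gaussian kernel in which the oscillating terms are placed off the diagonal.

**Lemma 6 (Exact Gaussian code).** *Let $a=\sqrt\pi/2$ and $g(t)=\pi^{-1/2}e^{-t^2}$. There are states $\sigma_h$ and a POVM density $E_y$ on $\ell^2(\mathbb Z)$ such that*
$$
\operatorname{Tr}\sigma_hE_y=\nu_1e^{-(h-y)^2/2},\qquad\sigma_h(j,j)\le2a\,g(h-ja).
$$

*Proof.* Consider sequences under convolution, with norm $\|u\|=\sum_l5^{|l|}|u_l|$ and unit $\mathbf 1$. The sequence $(e^{-\pi l^2})$ is at distance
$$
2\sum_{l\ge1}5^le^{-\pi l^2}<\tfrac49
$$
from $\mathbf 1$. By the Neumann series it has a real even inverse $u$ with $\|u-\mathbf 1\|\le\frac45$.

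For $j\in\mathbb Z$ and $l\ne0$, define
$$
\begin{aligned}
E_y(j,j)&=g(y-ja),\\
E_y(j+l,j-l)&=5^{-|l|}e^{-a^2l^2}g(y-ja)\bigl(e^{2\mathrm ial(y-ja)}-e^{-a^2l^2}\bigr),\\
\sigma_h(j,j)&=a\,g(h-ja)\sum_{p\in\mathbb Z}u_p\,e^{-3a^2p^2}e^{2\mathrm iap(h-ja)},\\
\sigma_h(j-l,j+l)&=a\,5^{|l|}u_l\,e^{-a^2l^2}g(h-ja)\,e^{2\mathrm ial(h-ja)} .
\end{aligned}
$$
Entries whose indices have opposite parity are zero. Both matrices are Hermitian, and the bound on $\sigma_h(j,j)$ is immediate.

*Positivity.* The geometric mean of $g(t-la)$ and $g(t+la)$ is $e^{-a^2l^2}g(t)$. Conjugate $E_y$ by the diagonal matrix with entries $g(y-ja)^{-1/2}$. The result has diagonal entries $1$ and off-diagonal absolute row sums at most $2\sum_{l\ne0}5^{-|l|}=1$.

Conjugate $\sigma_h/a$ in the same way, using $g(h-ja)^{-1/2}$. Each diagonal entry exceeds its off-diagonal absolute row sum by at least
$$
1-|u_0-1|-\sum_{l\ne0}|u_l|-\sum_{l\ne0}5^{|l|}|u_l|\ge1-\tfrac45-\tfrac4{25}>0 .
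$$
Both matrices are therefore positive. They are trace class because their diagonals are summable. Since $\int g(t)e^{2\mathrm ialt}dt=e^{-a^2l^2}$, we have $\int E_y\,dy=I$.

*The kernel.* In $\operatorname{Tr}\sigma_hE_y$, the subtracted constants in $E_y$ cancel the terms with $p\ne0$ on the diagonal of $\sigma_h$. What remains is
$$
a\sum_{j,l\in\mathbb Z}u_l\,e^{-2a^2l^2}\,g(h-ja)\,g(y-ja)\,e^{4\mathrm ial(s-ja)},\qquad s=\frac{h+y}2 .
$$
Now $g(h-ja)g(y-ja)=\nu_1e^{-(h-y)^2/2}\,w(s-ja)$, where $w$ is the density of $N(0,\frac14)$. Since $2\pi/a=8a$, Poisson summation gives
$$
a\sum_jw(s-ja)\,e^{4\mathrm ial(s-ja)}=\sum_{m\in\mathbb Z}e^{-2a^2(2m-l)^2}e^{8\mathrm iams}.
$$
Finally, $2a^2[(2m-l)^2+l^2]=\pi[m^2+(m-l)^2]$. Therefore
$$
\operatorname{Tr}\sigma_hE_y=\nu_1e^{-(h-y)^2/2}\sum_me^{-\pi m^2}e^{8\mathrm iams}\sum_lu_l\,e^{-\pi(m-l)^2}.
$$
By the choice of $u$, the inner sum is $1$ for $m=0$ and zero otherwise. This is the required kernel. Integrating over $y$ gives $\operatorname{Tr}\sigma_h=1$. ∎

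### 7.3 Proof of Theorem 3

*Parity.* Proposition 1 gives $\eta_k\ge0$. If $\eta_k=0$, there are codes on large parallelepipeds with vanishing errors and ratios tending to $\nu_k$, so $k$ is even.

Conversely, let $k=2m$. Heterodyne measurement of $|h/\sqrt2\rangle$, with the outcome multiplied by $\sqrt2$, has law $G_h$. Lemma 2 then gives $\kappa_k(\varepsilon)\le\nu_k$ for all $\varepsilon$, so $\eta_k=0$. For odd $k$, product codes give $\eta_k\le\eta_1+\eta_{k-1}=\eta_1$.

*Upper bound on $\eta_1$.* For $h\in[0,R]$, truncate the states of Lemma 6 to the indices with $-t\le ja\le R+t$. The bound on their diagonals makes the error at most $\varepsilon$ for some $t$ independent of $R$. The dimension is $R/a+O(1)$. Thus $\kappa_1(\varepsilon)\le2/\sqrt\pi$, and $\eta_1\le\log(2\sqrt2)=\frac32$.

*Lower bound on $\eta_1$.* Fix a large $\ell$. Take a code of dimension $m$ and error at most $\ell^{-9}/2$ on an arbitrarily long interval. Cut the interval into cells of length $\ell$, and form cores by removing $\sqrt\ell$ from both ends of each cell.

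For $h$ in a core, the output lies in the corresponding cell with probability at least $1-\ell^{-9}$. Lemma 1 gives codes for the cores with errors at most $2\ell^{-3}$ and dimensions satisfying $\sum_Cm_C\le m/(1-\ell^{-3})$.

Consider one such code, with POVM $E$. Let $f$ send each real number to the nearest point of the cell, and put $X=\int f\,dE$. Suppose $X$ has no eigenvalue in a subinterval $(\alpha,\beta)$ of the core. Since $\int f^2\,dE\ge X^2$,
$$
\int(f-\alpha)(f-\beta)\,dE\ge(X-\alpha)(X-\beta)\ge0 .
$$
Evaluate this in the memory state for $h=(\alpha+\beta)/2$. The function $(f-h)^2$ takes values in $[0,\ell^2]$ and has mean at most one under $G_h$. Hence
$$
\frac{(\beta-\alpha)^2}4\le1+\frac2\ell .
$$
The matrix $X$ has at most $m_C$ eigenvalues, so
$$
m_C+1\ge\frac{\ell-2\sqrt\ell}{2\sqrt{1+2/\ell}} .
$$
Sum over the cells, and let first the length of the interval and then $\ell$ tend to infinity. We obtain $\sup_\varepsilon\kappa_1(\varepsilon)\ge\frac12$, which is $\eta_1\ge\frac12\log\frac\pi2$. ∎
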